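# The Last Iterate of Distributed Averaging under Total Asynchrony: A Linear or Exponential Price in the Number of Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

On strongly convex problems, the algorithm DAve-RPG of Mishchenko, Iutzeler, Malick and Amini approaches the solution at a rate per epoch that involves neither the delays nor the number $M$ of machines. We ask whether the same holds for the objective value of the last iterate on convex problems. We fix a stepsize $\gamma\in(0,2/L)$ and allow total asynchrony, so that a machine may have several jobs in flight and their results may arrive out of order. With balanced data, the worst-case normalized gap after $m$ epochs is $\Theta(\min\{1,M/m\})$. With arbitrary data proportions and large $m$, it is $e^{\Theta(M)}/m$, already for least squares. The constants depend only on $\gamma L$. These lower bounds use reordering. The upper bounds also cover the original one-job-at-a-time protocol with any number of local repetitions. For that protocol we show that the known $1/\sqrt m$ rate on gradient norms cannot be improved when repetitions are unrestricted.

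## 1. Introduction

**Distributed learning set-up** Consider the problem

$$\min_{x\in\mathbb R^d}\ F(x):=\sum_{i=1}^M\pi_if_i(x)+r(x).\tag{1}$$

Machine $i$ holds a proportion $\pi_i$ of the data and a convex $L$-smooth loss $f_i$, and $r$ is a convex regularizer. In DAve-RPG (Mishchenko et al., 2018), a master averages the latest parameters returned by the machines. If the losses are $\mu$-strongly convex and $\gamma\le2/(\mu+L)$, the distance to the solution after $m$ epochs is at most $(1-\gamma\mu)^mR$, where $R$ measures the initial error. The number of machines, the proportions and the delays play no role in this bound.

The bound says little when $\mu$ is small. In that regime the ordinary proximal-gradient method still guarantees an objective gap $O(R^2/(\gamma m))$ at its last iterate. We determine how much of this guarantee distributed averaging keeps under total asynchrony.

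**Contributions** Fix $\gamma L\in(0,2)$ and measure the last-iterate gap in units of $LR^2$.

- With equal proportions, the worst-case gap is $\Theta(\min\{1,M/m\})$. Hence no rate holds uniformly in $M$.
- With arbitrary proportions, it is $e^{\Theta(M)}/m$ for large $m$. For each $\delta>0$, $O(\log m)$ machines suffice to produce a gap of order $m^{-\delta}$.
- The upper bounds allow unbounded delays, unbounded local repetitions and a nonsmooth $r$. They rest on the fact that a Moreau envelope of $F$ obeys the proximal-gradient rate.
- In the original protocol, two alternating machines with $O(\log m)$ repetitions can keep every gradient norm above $LR/(1600\sqrt m)$ for $m$ epochs.

The lower bounds in the first two items concern recursion (5) of Mishchenko et al. (2018) with arbitrary delays. Their linear-rate theorem remains valid in this model, but their protocol generates only some of its schedules.

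**Outline of the paper** Section 2 discusses earlier work and Section 3 defines the model. Section 4 proves the upper bounds, and Section 5 gives the examples.

## 2. Related work

**Incremental algorithms** Averaging stored gradient steps is the mechanism of MISO (Mairal, 2015) and Finito (Defazio et al., 2014). For a damped cyclic version, Huang et al. (2021) bound the squared subgradient norm after $m$ passes by $\tilde O(1/m)$. They do not treat arbitrary delays.

**Asynchronous algorithms** The closest work is the convex analysis of DAve-RPG by Mishchenko, Iutzeler and Malick (2020). It bounds the smallest subgradient norm seen in $m$ epochs by $O(1/\sqrt m)$. Cederberg et al. (2025) develop a bundle method with delay-free parameters. Wu et al. (2023) obtain best-iterate guarantees for averaged operators, with random blocks chosen independently of the delays. We know of no published last-iterate objective rate for distributed averaging on general convex problems under total asynchrony, nor of a lower bound in terms of $M$.

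**Borrowed tools** The model and the use of nested sets come from Bertsekas and Tsitsiklis (1989). Building bad executions by rereading old iterates goes back to Chazan and Miranker (1969). The Moreau envelope was used as a potential for stochastic methods by Davis and Drusvyatskiy (2019). Letting its parameter grow with time mirrors the classical proximal-point estimate (Güler, 1991).

## 3. Distributed averaging under total asynchrony

### 3.1. Communication and optimization schemes

Define

$$T_i(v)=\operatorname{prox}_{\gamma r}(v)-\gamma\nabla f_i(\operatorname{prox}_{\gamma r}(v)).$$

At time $k$ the current local parameters are $x_1^k,\dots,x_M^k$. The master holds $\bar x^k=\sum_i\pi_ix_i^k$, and its output is $\hat x^k=\operatorname{prox}_{\gamma r}(\bar x^k)$.

A *job* of machine $i$ started at time $\tau$ chooses any $p\ge1$, sets $y=x_i^\tau$, repeats $p$ times the step

$$y\leftarrow T_i\big(\bar x^\tau+\pi_i(y-x_i^\tau)\big),$$

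and returns $y$. At each time $k\ge1$, some local parameters are replaced by results of jobs started before $k$. Let $\tau_i(k)$ be the starting time of the job that produced $x_i^k$, with $\tau_i(k)=-1$ for an initial parameter.

**Schedules.** A schedule is *totally asynchronous* if $\tau_i(k)\to\infty$ for every $i$. It is *serial* if, in addition, one machine updates at a time and each job starts at that machine's previous update, or at time $0$ for its first job. Serial schedules give exactly DAve-RPG.

**Epochs.** Set $k_0=0$ and

$$k_{m+1}=\min\{k:\ \tau_i(k')\ge k_m\text{ for all }i\text{ and all }k'\ge k\}.$$

On serial schedules this is the epoch sequence of Mishchenko et al., with time $0$ counted as an update of every machine.

### 3.2. Parents of an iterate

**Assumption 1.** *The $f_i$ are convex and $L$-smooth, $r$ is proper, closed and convex, and $F$ has a minimizer $x^\star$ with value $F^\star$. The $M\ge2$ proportions are positive and sum to one, and $0<\gamma<2/L$.*

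This assumption is in force throughout. We write

$$x_i^\star=x^\star-\gamma\nabla f_i(x^\star),\qquad R=\max_i\|x_i^0-x_i^\star\|,\qquad\theta=\min\{1,2-\gamma L\}.$$

Let $X_m$ consist of the outputs $\hat x^k$ with $k\ge k_m$, together with all points where a job started at a time $\ge k_m$ evaluates a gradient. Then $X_m\subset X_{m-1}$.

**Lemma 1.** *Every $x\in X_0$ satisfies $\|x-x^\star\|\le R$. For $m\ge1$, every $x\in X_m$ has parents $a_1,\dots,a_M\in X_{m-1}$ such that*

$$x=\operatorname{prox}_{\gamma r}\Big(\sum_i\pi_i\big(a_i-\gamma\nabla f_i(a_i)\big)\Big).\tag{2}$$

*Proof.* Let $\bar x^\star=\sum_i\pi_ix_i^\star$. Optimality gives $\operatorname{prox}_{\gamma r}(\bar x^\star)=x^\star$ and $T_i\bar x^\star=x_i^\star$. Every argument of the proximal operator is a $\pi$-average of one parameter from each machine. Since $T_i$ is nonexpansive, induction shows that all parameters of machine $i$ stay within $R$ of $x_i^\star$. The first claim follows because the proximal operator is nonexpansive.

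For $x\in X_m$, each of the averaged parameters is the result of a gradient step in a job started at a time $\ge k_{m-1}$. This gives (2). □

For $\mu$-strongly convex losses and $\gamma\le2/(\mu+L)$, relation (2) gives $\|x-x^\star\|\le(1-\gamma\mu)\max_i\|a_i-x^\star\|$. The linear rate of Mishchenko et al. (2018) therefore holds on every totally asynchronous schedule.

## 4. Convergence analysis

Subtract from each $f_i$ its tangent affine function at $x^\star$, add the $\pi$-average of these functions to $r$, and subtract $F^\star$ from $r$. This changes neither (2) nor $F-F^\star$. In the proofs of this section we may thus assume that $f_i\ge0$ and $r\ge0$, all vanishing at $x^\star$.

Let $f=\sum_i\pi_if_i$ and $B_i(y,z)=f_i(y)-f_i(z)-\langle\nabla f_i(z),y-z\rangle$. We use the standard inequality (Nesterov, 2004, Theorem 2.1.5)

$$B_i(y,z)\ge\tfrac1{2L}\|\nabla f_i(y)-\nabla f_i(z)\|^2.\tag{3}$$

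It implies $\|\nabla f_i\|^2\le2Lf_i$. The same holds for $f$, so $\sqrt f$ is $\sqrt{L/2}$-Lipschitz.

For $\lambda>0$, our potential is the Moreau envelope

$$E_\lambda(x)=\min_z\Big\{F(z)-F^\star+\frac{\|x-z\|^2}{2\lambda}\Big\}.$$

The minimizer $z$ satisfies $\pi_if_i(z)\le E_\lambda(x)$ and $\|x-z\|^2\le2\lambda E_\lambda(x)$. Hence

$$\|\nabla f_i(z)\|\le\sqrt{2LE_\lambda(x)/\pi_i},\qquad\|\nabla f_i(x)\|\le\sqrt{2LE_\lambda(x)}\,\big(\pi_i^{-1/2}+\sqrt{\lambda L}\big).\tag{4}$$

### 4.1. Decrease of the envelope

The next lemma compares a point with its parents, however far apart they are. Only machines with a small proportion of the data contribute an error.

**Lemma 2.** *Let $x,a_1,\dots,a_M$ satisfy (2). Let $\lambda>0$, $z=\operatorname{prox}_{\lambda F}(x)$ and $J=\{i:\theta\pi_i(\lambda+\gamma)<\gamma\}$. Then*

$$E_\lambda(x)\le\sum_i\pi_iE_{\lambda+\gamma}(a_i)+\frac\gamma2\Big(\sum_{i\in J}\pi_i\|\nabla f_i(a_i)-\nabla f_i(z)\|\Big)^2.$$

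*Proof.* Put $\lambda'=\lambda+\gamma$, $z_i=\operatorname{prox}_{\lambda'F}(a_i)$ and

$$s=\frac{x-z}{\lambda},\qquad s_i=\frac{a_i-z_i}{\lambda'},\qquad d_i=\nabla f_i(a_i)-\nabla f_i(z).$$

Since $s-\nabla f(z)\in\partial r(z)$ and every $B_j$ is nonnegative,

$$F(z_i)\ge F(z)+\langle s,z_i-z\rangle+\pi_iB_i(z_i,z).$$

Add $\lambda'\|s_i\|^2/2$ and substitute $z_i-z=a_i-x-\lambda's_i+\lambda s$. This gives

$$E_{\lambda'}(a_i)\ge E_\lambda(x)+\langle s,a_i-x\rangle+\frac{\lambda'}2\|s_i-s\|^2-\frac\gamma2\|s\|^2+\pi_iB_i(z_i,z).\tag{5}$$

By (2), there is $q\in\partial r(x)$ with $\sum_i\pi_i(a_i-x)=\gamma\big(q+\sum_i\pi_i\nabla f_i(a_i)\big)$. Monotonicity of $\partial r$ between $x$ and $z$ gives $\langle s,q\rangle\ge\langle s,s-\nabla f(z)\rangle$. Therefore

$$\sum_i\pi_i\langle s,a_i-x\rangle\ge\gamma\|s\|^2+\gamma\sum_i\pi_i\langle s,d_i\rangle.$$

Averaging (5), we obtain

$$\sum_i\pi_iE_{\lambda'}(a_i)-E_\lambda(x)\ge\frac\gamma2\|s\|^2+\sum_i\pi_iQ_i,\tag{6}$$

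where

$$Q_i=\gamma\langle s,d_i\rangle+\frac{\lambda'}2\|s_i-s\|^2+\pi_iB_i(z_i,z).$$

We show that $Q_i\ge0$ for $i\notin J$. Young's inequality, applied to $\gamma\langle s-s_i,d_i\rangle$, gives

$$Q_i\ge\frac\gamma{\lambda'}\Big(\langle d_i,a_i-z_i\rangle-\frac\gamma2\|d_i\|^2\Big)+\pi_iB_i(z_i,z).$$

The three-point identity reads

$$\langle d_i,a_i-z_i\rangle=B_i(a_i,z)+B_i(z_i,a_i)-B_i(z_i,z).$$

Let $u_i=\nabla f_i(z_i)-\nabla f_i(z)$. Using (3) and $\|d_i-u_i\|^2\ge(1-\theta)\|d_i\|^2-(\theta^{-1}-1)\|u_i\|^2$, we get

$$B_i(a_i,z)\ge\frac{\|d_i\|^2}{2L},\qquad B_i(z_i,a_i)\ge\frac{1-\theta}{2L}\|d_i\|^2-(\theta^{-1}-1)B_i(z_i,z).$$

Since $2-\theta\ge\gamma L$, it follows that

$$Q_i\ge\Big(\pi_i-\frac{\gamma}{\theta\lambda'}\Big)B_i(z_i,z),$$

which is nonnegative for $i\notin J$.

For $i\in J$, use $Q_i\ge-\gamma\|s\|\|d_i\|$. Minimizing the resulting lower bound in (6) over $\|s\|$ finishes the proof. □

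**Theorem 1.** *Let $\pi_{\min}=\min_i\pi_i$ and $\Lambda=\gamma/(\theta\pi_{\min})$. On every totally asynchronous schedule, with any repetitions, for all $k\ge k_m$,*

$$E_\Lambda(\hat x^k)\le\sup_{X_m}E_\Lambda\le\frac{R^2}{2(\Lambda+\gamma m)}.$$

*Proof.* For $\lambda\ge\Lambda$ the set $J$ is empty. Lemmas 1 and 2 give $\sup_{X_n}E_\lambda\le\sup_{X_{n-1}}E_{\lambda+\gamma}$ for $n\ge1$. Apply this $m$ times, then take $z=x^\star$ in the definition of the envelope. □

The proportions enter only through the amount of smoothing. Removing the smoothing is what brings in the number of machines.

### 4.2. Rate for the objective

**Lemma 3.** *If $x,a_1,\dots,a_M$ satisfy (2), then for every $\lambda>0$,*

$$F(x)-F^\star\le64\,(M+\lambda/\gamma)\max_iE_\lambda(a_i).$$

*Proof.* Let $e=\max_iE_\lambda(a_i)$ and $A=(M+\lambda/\gamma)e$. Put

$$\bar a=\sum_i\pi_ia_i,\qquad\bar g=\sum_i\pi_i\nabla f_i(a_i),\qquad z=\sum_i\pi_i\operatorname{prox}_{\lambda F}(a_i).$$

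Convexity gives $F(z)\le e$ and $\|\bar a-z\|^2\le2\lambda e\le2\gamma A$. By (4), $\sum_i\sqrt{\pi_i}\le\sqrt M$ and $\gamma L<2$,

$$\gamma^2\|\bar g\|^2\le4\gamma^2Le\,(M+\lambda L)\le16\gamma A.$$

So $\|\bar a-\gamma\bar g-z\|^2\le30\gamma A$. Since $x=\operatorname{prox}_{\gamma r}(\bar a-\gamma\bar g)$, strong convexity of the proximal objective yields

$$r(x)+\frac{\|x-z\|^2}{2\gamma}\le r(z)+15A.$$

Finally $f(x)\le2f(z)+L\|x-z\|^2$ and $L<2/\gamma$. Hence $F(x)\le2f(z)+4r(z)+60A\le64A$. □

**Theorem 2.** *On every totally asynchronous schedule, with any repetitions, for all $m\ge1$ and $k\ge k_m$,*

$$F(\hat x^k)-F^\star\le\frac{64R^2}{\gamma}\min\Big\{1,\frac1{\theta\pi_{\min}m}\Big\}.$$

*Proof.* Apply Lemma 3 with $\lambda=\Lambda$, and Theorem 1 to the parents, which lie in $X_{m-1}$. Since $M\le\Lambda/\gamma$, the gap is at most $64R^2/\big(\gamma(1+\theta\pi_{\min}(m-1))\big)$. Conclude using $\theta\pi_{\min}\le1$. □

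For $r=0$ the constant is smaller. The Lipschitz property of $\sqrt f$ and Cauchy–Schwarz give $F-F^\star\le(1+\Lambda L)E_\Lambda$. With $\gamma=1/L$ and equal proportions, Theorem 1 then reads

$$F(\hat x^k)-F^\star\le\frac{LR^2}{2}\cdot\frac{M+1}{M+m}.$$

### 4.3. Rate for arbitrary proportions

Theorem 2 degenerates when some machine holds very little data. The next bound does not involve the proportions.

**Theorem 3.** *In the setting of Theorem 2,*

$$F(\hat x^k)-F^\star\le32(M+1)\,e^{20M/\theta}\,\frac{R^2}{\gamma m}.$$

*Proof.* For $1\le t\le m$, define

$$b_t=\sup_{X_{m-t}}E_{\gamma t},\qquad S_t=\sum_{i:\ \theta\pi_i(t+1)<1}\sqrt{\pi_i},\qquad\varepsilon_t=\min\Big\{\frac{24S_t^2}{\theta},\frac1{t+1}\Big\}.$$

We claim that $(1-\varepsilon_t)b_t\le b_{t+1}$ for $t<m$. Take $x\in X_{m-t}$ and write $G=E_{\gamma t}(x)$. We may assume $G>b_{t+1}$.

The definition of the envelope gives

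$$\Big(1-\frac1{t+1}\Big)G\le E_{\gamma(t+1)}(x)\le b_{t+1}.$$

Next apply Lemma 2 with $\lambda=\gamma t$. For $i\in J$ we have $(\lambda+\gamma)L<2/(\theta\pi_i)$ and $E_{\lambda+\gamma}(a_i)\le G$. So (4) gives

$$\|\nabla f_i(a_i)\|+\|\nabla f_i(z)\|\le\big(2+\sqrt{2/\theta}\big)\sqrt{2LG/\pi_i}\le\sqrt{24LG/(\theta\pi_i)}.$$

Hence $G\le b_{t+1}+24S_t^2G/\theta$. The two bounds on $G$ prove the claim.

A minimum is at most a geometric mean, so $\varepsilon_t\le5S_t/\sqrt{\theta(t+1)}$. Exchanging the sums,

$$\sum_t\varepsilon_t\le\frac5{\sqrt\theta}\sum_i\sqrt{\pi_i}\sum_{1\le n<1/(\theta\pi_i)}\frac1{\sqrt n}\le\frac{10M}\theta.$$

Since $\varepsilon_t\le1/2$, we have $(1-\varepsilon_t)^{-1}\le e^{2\varepsilon_t}$. Thus $b_1\le e^{20M/\theta}b_m\le e^{20M/\theta}R^2/(2\gamma m)$. Lemma 3 with $\lambda=\gamma$ concludes. □

## 5. Worst-case examples

The first two examples have $r=0$, $p=1$ and a common initial parameter $\bar x^0$. Every machine updates at every time, so that

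$$\bar x^k=\sum_i\pi_iT_i\bar x^{\tau_i(k)}.$$

We are free to choose which earlier iterate each machine reads. The schedules have three phases.

1. *Spreading* creates finitely many iterates, which we call strands.
2. *Waiting* consists of $m$ blocks. Each block applies $\bar T=\sum_i\pi_iT_i$ once to every strand of the previous block.
3. *Gathering* reads only the last waiting block and later iterates.

The schedule then continues synchronously. Let $t_n$ be the first time of waiting block $n$, and $t_0=0$. All reads from time $t_n$ onward concern times $\ge t_{n-1}$. By induction $k_n\le t_n$, so gathering takes place after $k_m$.

Simultaneous updates are only a convenience. Splitting each time into $M$ single updates produces the same iterates at the multiples of $M$, with $k_n\le Mt_n$.

Write $x[c]$ for coordinate $c$ of $x$, and $\pi(I)=\sum_{i\in I}\pi_i$. To *pin* the machines $i\in I$ at earlier iterates $w_i$ means to run

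$$y^{n+1}=\sum_{i\in I}\pi_iT_iw_i+\sum_{i\notin I}\pi_iT_iy^n,$$

where $y^0$ is one of the $w_i$.

**Lemma 4.** *Suppose that all $T_i$ preserve the nonnegative orthant, and that $w_i\ge0$ and $(T_iw_i)[c]\ge h>0$ for $i\in I$. Suppose also that, for some $\rho\in[1,2)$ with $\rho\pi(I)\le1$,*

$$\sum_{i\notin I}\pi_i(T_iy)[c]\ge(1-\rho\pi(I))\,y[c]\qquad\text{for all }y\ge0.$$

*Then $y^n[c]\ge h/2$ for some $n$.*

*Proof.* By induction, $y^n[c]\ge(h/\rho)\big(1-(1-\rho\pi(I))^n\big)$. The right side tends to $h/\rho>h/2$. □

**Balanced data** Each strand will carry an error that only one machine sees, so it costs little in $F$ and decays slowly. The last step converts these $M$ private errors into one that every machine sees.

**Theorem 4.** *For all $M\ge2$, $m\ge1$ and $\gamma L\in(0,2)$, there are an instance with equal proportions and $r=0$, a totally asynchronous schedule with $p=1$, and $k\ge k_m$ such that*

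$$F(\hat x^k)-F^\star\ge10^{-5}(\gamma L)^4\,LR^2\min\{1,M/m\}.$$

*Proof.* Use coordinates $\mathrm{in},\mathrm{out},1,\dots,M$. Let $\beta=\min\{1,\sqrt{M/m}\}$ and

$$f_i(x)=\frac L{10}\Big((x[\mathrm{in}]-x[i])_+^2+(x[\mathrm{out}]-\beta x[i])^2+x[\mathrm{out}]^2\Big).$$

The three linear forms have squared norms at most $2$, $2$ and $1$, so $f_i$ is convex and $L$-smooth. Take $x^\star=0$ and let $\bar x^0$ be the unit vector of coordinate $\mathrm{in}$. Then $R=1$.

With $\kappa=\gamma L/5<2/5$, the map $T_i$ changes only three coordinates:

$$\begin{aligned}(T_ix)[\mathrm{in}]&=x[\mathrm{in}]-\kappa(x[\mathrm{in}]-x[i])_+,\\(T_ix)[i]&=(1-\kappa\beta^2)x[i]+\kappa\beta x[\mathrm{out}]+\kappa(x[\mathrm{in}]-x[i])_+,\\(T_ix)[\mathrm{out}]&=(1-2\kappa)x[\mathrm{out}]+\kappa\beta x[i].\end{aligned}$$

In particular it preserves nonnegativity.

*Spreading.* For each $i$ in turn, pin machine $i$ at $\bar x^0$. No other machine changes coordinate $i$. Lemma 4 with $\rho=1$ gives a strand whose coordinate $i$ is at least $\kappa/2$.

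*Waiting.* This coordinate is multiplied by at least $(1-\kappa\beta^2/M)^m\ge1-\kappa\ge1/2$.

*Gathering.* In a single step, each machine $i$ reads strand $i$. The result $x$ has $x[\mathrm{out}]\ge\kappa^2\beta/4$. Hence $F(x)\ge L\kappa^4\beta^2/160$, which is the stated bound. □

**Unbalanced data** With geometrically decreasing proportions, the output of one gathering can serve as a private error for a heavier machine. The gains of successive levels then multiply, while their numbers of machines add.

**Theorem 5.** *Let $N\ge2$, $H\ge1$, $M\ge NH+2$ and $m\ge1$ be integers, and let $\gamma L\in(0,2)$. There are proportions, convex quadratic losses with $r=0$, a totally asynchronous schedule with $p=1$, and $k\ge k_m$ such that*

$$F(\hat x^k)-F^\star\ge\frac{LR^2}{64}\Big(\frac{\gamma L}4\Big)^{4H}\min\Big\{1,\frac{N^H}m\Big\}.$$

*Proof.* Index the coordinates by the words $w$ of length at most $H$ over $\{1,\dots,N\}$, including the empty word $\varnothing$. Put

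$$\eta_0=\min\Big\{\frac14,\frac{N^H}{2m}\Big\},\qquad\eta_\ell=\eta_0N^{-\ell}.$$

A root machine has proportion $\eta_0$ and loss $\frac L4x[\varnothing]^2$. For $1\le\ell\le H$ and $1\le i\le N$, machine $(\ell,i)$ has proportion $\eta_\ell$ and loss

$$f_{\ell,i}(x)=\frac L4\sum_{|w|=\ell-1}\big(x[w]-x[wi]\big)^2.$$

These proportions sum to less than $3\eta_0\le3/4$. The remaining machines share the rest and have zero loss. The pairs $(w,wi)$ in one loss are disjoint, so every loss is $L$-smooth. Take $x^\star=0$ and let $\bar x^0$ be the unit vector of coordinate $\varnothing$, so that $R=1$.

Let $\kappa=\gamma L/2<1$. On each of its pairs, $T_{\ell,i}$ acts by the matrix

$$\begin{pmatrix}1-\kappa&\kappa\\\kappa&1-\kappa\end{pmatrix}.$$

The root machine multiplies $x[\varnothing]$ by $1-\kappa$. All maps preserve nonnegativity.

A coordinate $w$ of length $\ell$ is changed by only two groups of machines:

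- its *upper* group is the single machine $(\ell,\text{last letter of }w)$, or the root machine if $w=\varnothing$;
- its *lower* group consists of the $N$ machines of level $\ell+1$, and is empty if $\ell=H$.

Each nonempty group has total proportion $\eta_\ell$. If one group is pinned, then for $y\ge0$ the other machines contribute at least $(1-\eta_\ell-\kappa\eta_\ell)\,y[w]$ to coordinate $w$. So Lemma 4 applies with $\rho=1+\kappa$.

*Spreading.* Set $u^\varnothing=\bar x^0$. Given $u^w$ with $|w|=\ell-1$, pin machine $(\ell,i)$ at $u^w$. This machine is the upper group of $wi$, so we obtain an iterate $u^{wi}$ with

$$u^{wi}[wi]\ge\frac\kappa2\,u^w[w].$$

The strands are the $u^w$ with $|w|=H$. They satisfy $u^w[w]\ge(\kappa/2)^H$.

*Waiting.* For $|w|=H$, put $v^w=\bar T^mu^w$. Since $\eta_H\le1/(2m)$,

$$v^w[w]\ge(1-\eta_H)^m\,u^w[w]\ge\tfrac12(\kappa/2)^H.$$

*Gathering.* Treat the words in order of decreasing length. For $|w|=\ell<H$, pin each machine $(\ell+1,i)$ at $v^{wi}$. These machines form the lower group of $w$, so we obtain an iterate $v^w$ with

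$$v^w[w]\ge\frac\kappa2\min_iv^{wi}[wi].$$

In the end $v^\varnothing[\varnothing]\ge\frac12(\kappa/2)^{2H}$. The root loss alone gives $F(v^\varnothing)\ge\frac{\eta_0L}{16}(\kappa/2)^{4H}$, and $\eta_0\ge\frac14\min\{1,N^H/m\}$. □

**Matching the bounds** Fix $\gamma L\in(0,2)$. Let $W(\pi,m)$ be the supremum of $(F(\hat x^k)-F^\star)/(LR^2)$ over all dimensions, instances with proportions $\pi$, totally asynchronous schedules, repetitions, and times $k\ge k_m$.

**Corollary 1.** *There are constants $c,C>0$ depending only on $\gamma L$ such that the following hold.*

1. *For equal proportions and all $M\ge2$, $m\ge1$,*
$$c\min\{1,M/m\}\le W(\pi,m)\le C\min\{1,M/m\}.$$
2. *For every $M\ge2$ and all sufficiently large $m$,*
$$c\,e^{cM}/m\le\sup_\pi W(\pi,m)\le e^{CM}/m.$$
3. *For every $\delta>0$ and $m\ge2$, some proportions on $O(\log m)$ machines give $W(\pi,m)=\Omega(m^{-\delta})$. Here the implied constants depend on $\delta$ and $\gamma L$.*

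*Proof.* The first item combines Theorems 2 and 4. The upper bound in the second is Theorem 3.

Let $q=(\gamma L/4)^4$. For the lower bound in the second item, take $N=\lceil e/q\rceil$ and $H=\lfloor(M-2)/N\rfloor$. If $H\ge1$, Theorem 5 gives $e^H/(64m)$ for $m\ge N^H$. If $H=0$, then $M$ is bounded and Theorem 4 suffices.

For the third item, take $N=\lceil q^{-1/\delta}\rceil$ and $H=\lceil\log_Nm\rceil$. Then $N^H\ge m$ and $q^H\ge(Nm)^{-\delta}$. □

These examples do not rely on the absence of strong convexity. Replace $f_i$ by $(1-\mu/L)f_i+\frac\mu2\|\cdot\|^2$. On a fixed schedule each iterate is continuous in $\mu$, so Theorems 4 and 5 persist, up to a factor $2$, for all sufficiently small $\mu>0$.

**Gradient norms in the original protocol** For $r=0$ and fixed proportions, Theorem 2 and $\|\nabla F\|^2\le2L(F-F^\star)$ give $\|\nabla F(\hat x^k)\|=O(1/\sqrt m)$ at the last iterate. With unrestricted repetitions this exponent is optimal, even for the best iterate of a serial schedule.

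**Theorem 6.** *For all $m\ge1$ and $\gamma L\in(0,2)$, there is an instance in $\mathbb R^2$ with $r=0$ and two machines of equal proportions with the following property. A run of DAve-RPG with alternating updates and at most $11+\lceil\frac32\log_2m\rceil$ repetitions per job satisfies*

$$\min_{k\le k_m}\|\nabla F(\hat x^k)\|\ge\frac{LR}{1600\sqrt m}.$$

*Proof.* Rescale the losses so that $\gamma=1$ and $L<2$. We may use distinct initial parameters. Indeed, adding $\langle x_i^0-\bar x^0,\cdot\rangle$ to $f_i$ and starting both machines at $\bar x^0$ leaves $F$, $R$ and every $\bar x^k$ unchanged.

Let $\sigma=L/(128m)$ and $g=L/(32\sqrt m)$, so that $g^2/L=\sigma/8$. Let $h$ be the Moreau envelope with parameter $1/L$ of

$$\psi(t,u)=\max\{\sigma|t|,\ gu+3\sigma/8\}.$$

It is convex and $L$-smooth, and $\nabla h(x)=s$ if and only if $s\in\partial\psi(x-s/L)$. This criterion gives

$$\nabla h(t,0)=(0,g)\ \text{ if }|t|\le\tfrac14,\qquad\nabla h(t,0)=(\sigma\operatorname{sign}t,0)\ \text{ if }|t|\ge\tfrac12.\tag{7}$$

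Take $f_1=0$ and $f_2(t,u)=\frac13\sum_{c\in\{3,4,7\}}h(t-c,u)$, with $x_1^0=(0,0)$ and $x_2^0=(8,0)$. The same criterion shows that $\nabla f_2(4,-1)=0$. So we take $x^\star=(4,-1)$ and $R=\sqrt{17}$.

Machine 1 updates at odd times and machine 2 at even times, which gives $k_m\le3m$. Let $y_k$ be the parameter delivered at time $k$, with $y_{-1}=x_1^0$ and $y_0=x_2^0$. Then $\bar x^k=(y_k+y_{k-1})/2$. The first job of machine 1 uses two repetitions and returns $y_1=(6,0)$. All other jobs use $p=11+\lceil\frac32\log_2m\rceil$.

For $k\ge2$, the job that produces $y_k$ iterates $y\mapsto T_i((y+y_{k-3})/2)$. This map is a $\frac12$-contraction, and its fixed point is a nonexpansive function of $y_{k-3}$.

Suppose first that these jobs return their exact fixed points. On the horizontal axis, within $\frac12$ of each of $0$, $6$ and $8$, the gradient of each loss is a constant $(s,0)$ with $|s|\le\sigma$, by (7). Induction gives $y_k=y_{k-3}-2(s,0)$, with total drift at most $2\sigma m<\frac14$ for $k\le3m$. So $y_k$ stays on the axis and cycles near $0,8,6$, while $\bar x^k$ cycles within $\frac14$ of $4,7,3$. By (7), $\partial_uF(\bar x^k)=g/6$.

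With $p$ repetitions, each job adds an error of at most $2R\,2^{-p}$. Hence $\bar x^k$ moves by at most $2Rm\,2^{-p}$ for $k\le3m$. As $F$ is $L/2$-smooth,

$$\|\nabla F(\bar x^k)\|\ge\frac g6-LRm\,2^{-p}\ge\frac L{384\sqrt m}\ge\frac{LR}{1600\sqrt m}.\qquad\square$$

## 6. Conclusion

Under total asynchrony, distributed averaging keeps the $1/m$ last-iterate objective rate of the proximal-gradient method, for any delays and any local repetitions. Unlike its linear rate in distance, this rate depends on the number of machines. For fixed $\gamma L$, the worst-case factor is linear in $M$ for balanced data and exponential in $M$ for arbitrary proportions.

We have not optimized the base of the exponential or the dependence on $\gamma L$. Theorems 4 and 5 use reordered messages and give no lower bound for serial schedules.
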